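# Exact Convergence of Dynamic Tolls in Arc-based Traffic Assignment under a Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In arc-based traffic assignment, travelers revise their choices separately at each node, at a rate set by a node-dependent gain. Chiu, Maheshwari, Su, and Sastry showed that adaptive marginal-cost tolls bring such travelers to a neighborhood of the entropy-regularized social optimum. Their proof needs affine latencies, slow tolls, and gains that grow along each arc by a factor exponential in the logit parameter. We prove that, for sufficiently small constant learning steps, the same dynamics converge to the optimum itself, geometrically, in mean square and almost surely. This holds for all smooth nondecreasing convex latencies, all toll step sizes in $(0,1]$, and all initial states, under a gain condition for which a growth factor linear in the logit parameter suffices. Some gain condition is necessary: we construct an affine network on which equal gains cause permanent oscillation, even with arbitrarily small steps and slow tolls. Finally, we give a modified local toll rule, which may issue transient subsidies, that converges for arbitrary gains when its step is small relative to the smallest learning step.

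## I. INTRODUCTION

A toll equal to the delay that a traveler imposes on others makes selfish routing efficient at equilibrium. A traffic authority rarely knows that equilibrium in advance, so it must adjust tolls from observed flows while travelers are still learning. In *arc-based* traffic assignment models (TAMs) [1], [2], [3], this learning takes place at every intersection. Each node has its own arc selection probabilities and revises them at its own rate.

Chiu, Maheshwari, Su, and Sastry [4] studied this feedback loop. For mean learning step $\mu$ and toll step $\gamma$, their Theorem 3 bounds the asymptotic mean square error by $O(\mu+\gamma/\mu)$. The theorem assumes affine latencies, and the non-affine case is posed as an open problem. Its proof also requires the node gains $K_i$ to grow very quickly toward the destination [4, Lemma 5], although the simulations in [4] converge with all gains equal to one.

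Related convergence results concern travelers who choose whole routes. Maheshwari et al. obtained an $O(\mu+\gamma/\mu)$ bound for convex latencies on parallel links with random demand [5]. They later proved local convergence on general routing networks, with vanishing steps on two timescales [6]. Como and Maggistro [7] analyzed tolls that respond instantly to flows while route preferences change slowly. Park, Martins, and Shamma [8], building on [9], [10], used passivity to treat continuous-time perturbed best response with smoothed payoffs. Recent work gives local linear rates for route-based logit averaging [11] and algorithms for computing Markovian equilibria [12]. To our knowledge, [4] remains the strongest result for adaptive tolls under node-by-node learning.

We prove three results.

1. **Exact convergence (Theorem 1).** Under a gain condition, and for sufficiently small learning steps, the mean square error of the dynamics of [4] is $O\big((1-\frac13\min\{\mu\min_iK_i,\gamma\})^n\big)$. This holds globally, for smooth nondecreasing convex latencies and every $\gamma\in(0,1]$. The gain condition is implied by that of [4], with the constant constructed there.
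2. **Failure for equal gains (Theorem 2).** On a certain affine network with $K_i\equiv1$, the dynamics oscillate forever from an open set of initial states, for all sufficiently small $\mu$ and $\gamma/\mu$ and nearly constant learning steps.
3. **A rule for arbitrary gains (Theorem 3).** If the authority smooths the total cost of each link instead of its toll, and does so slowly enough, geometric convergence holds with no gain condition.

Our Lyapunov function starts from two known ingredients: the perturbed best response gap of Hofbauer and Sandholm [9], and the Legendre-transform storage function of [8]. With a single decision node and continuous time, their cross terms cancel. With several nodes they do not, because travelers evaluate an arc by the *best* downstream choices but load it according to the *current* ones. The main new step is a weighting of the nodes that controls this mismatch without any lower bound on the flows. The same mismatch drives the oscillation in Theorem 2.

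Section II describes the model, and Section III gives an error bound for the optimal toll. Section IV contains the main theorem. Section V treats arbitrary gains, and Section VI lists open questions. Proofs not given in the text appear in full in the Appendix.

*Notation.* For probability vectors, $\mathrm{KL}$ denotes relative entropy and $\mathrm{TV}$ denotes half the $\ell_1$ distance. We use Pinsker's inequality $\mathrm{TV}^2\le \mathrm{KL}/2$, and the bound $|\sum_a(\xi_a-\xi'_a)f_a|\le \mathrm{TV}(\xi,\xi')$ for $f_a\in[0,1]$.

## II. SETUP

We use the model of [4]. A demand $g>0$ travels from $o$ to $d$ in a network with arc set $A_O$, whose elements we call *links*. Choices are made on a directed acyclic graph $G=(I,A)$, the condensed DAG of [3]. Each arc $a\in A$ runs from $i_a$ to $j_a$ and is a copy of a link $[a]\in A_O$. We need only two properties of $G$: every arc lies on an $o$–$d$ route, and no route contains two copies of one link. Links without copies are discarded. An acyclic network represents itself.

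Let $A_i^+$ be the set of arcs leaving $i$. Write $i\prec j$ if there is a nonempty path from $i$ to $j$. A node is *branching* if $|A_i^+|\ge2$, and $N\ge1$ is the number of branching nodes. No choice is made at other nodes, so all sums and minima over nodes range over branching nodes.

A *selection profile* $\xi$ assigns a probability vector $\xi_i=(\xi_a)_{a\in A_i^+}$ to each $i\neq d$. It determines the probability $x_i(\xi)$ of visiting node $i$, and the link flows
$$w_b(\xi)=g\sum_{a:[a]=b}x_{i_a}(\xi)\,\xi_a\in[0,g],\qquad b\in A_O.$$
For a traveler who starts with arc $a$ and then follows $\xi$, let $f_a(\xi)\in[0,1]^{A_O}$ list the probabilities of using each link. Let $x_{j|a}(\xi)$ be the probability that this traveler visits $j$ after traversing $a$.

### A. Cost Model

Link $b$ has latency $s_b$, externality $\tau_b(w):=ws_b'(w)$, and marginal social cost $m_b:=s_b+\tau_b$.

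**Assumption 1.** Each $s_b$ and each $\tau_b$ is continuously differentiable and nondecreasing on $[0,g]$.

This assumption is in force throughout. It covers all nondecreasing convex $C^2$ latencies, including polynomials with nonnegative coefficients. Fix numbers $L_b>0$ with $m_b'\le L_b$ on $[0,g]$. For the logit parameter $\beta>0$, put
$$\Lambda:=\beta g\sum_{b\in A_O}L_b .$$

For link costs $c\in\mathbb R^{A_O}$, the costs-to-go and the logit response $\sigma(c)$ are defined by $V_d=0$ and
$$z_a=c_{[a]}+V_{j_a},\qquad V_i=-\frac1\beta\ln\sum_{a\in A_i^+}e^{-\beta z_a},\qquad \sigma_a=e^{-\beta(z_a-V_{i_a})}. \tag{1}$$
Under tolls $p$, travelers face the costs $c=s(w)+p$.

Replacing $s_b(\cdot)$ by $\beta s_b(g\,\cdot)$ and $p$ by $\beta p$ reduces the model to $g=\beta=1$ and preserves $\Lambda$. **We use this normalization in Lemmas 1–6 and in the proofs of Theorems 1 and 3.** There, $\Lambda=\sum_bL_b$.

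The next two lemmas are standard. The second is the performance difference identity [13]. Both are proved in Appendix A.

**Lemma 1.** The function $V_o$ is concave, with $\nabla V_o(c)=w(\sigma(c))$ and $h^\top\nabla^2V_o\,h\ge-\|h\|_1^2/4$. Moreover, writing $\sigma=\sigma(c)$,
$$\mathrm{KL}(\xi_i\|\sigma_i(c+h))\le \mathrm{KL}(\xi_i\|\sigma_i)+\Big\langle\sum_{a\in A_i^+}(\xi_a-\sigma_a)f_a(\sigma),h\Big\rangle+\frac{\|h\|_1^2}{8}. \tag{2}$$
In particular,
$$\mathrm{KL}(\sigma_i(c)\|\sigma_i(c+h))\le\|h\|_1^2/8,\qquad \mathrm{TV}(\sigma_i(c),\sigma_i(c+h))\le\|h\|_1/4. \tag{3}$$

**Lemma 2.** For any profiles $\xi,\xi'$, let $t_j:=\sum_{a\in A_j^+}(\xi'_a-\xi_a)f_a(\xi')$, so that $\|t_j\|_\infty\le\mathrm{TV}(\xi_j,\xi'_j)$. Then
$$w(\xi')-w(\xi)=\sum_jx_j(\xi)\,t_j,\qquad f_a(\xi')-f_a(\xi)=\sum_jx_{j|a}(\xi)\,t_j,$$
$$|x_j(\xi')-x_j(\xi)|\le\sum_{i\prec j}x_i(\xi)\,\mathrm{TV}(\xi_i,\xi_i').$$

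### B. Social Optimality

**Definition 1.** A profile is *perturbed socially optimal* if it minimizes
$$\mathcal L(\xi):=\sum_bw_b\,s_b(w_b)+\frac g\beta\sum_ix_i\sum_{a\in A_i^+}\xi_a\ln\xi_a .$$

This is the objective of [4, Definition 2], written in terms of $\xi$.

## III. OPTIMAL TOLL: CHARACTERIZATION AND ERROR BOUND

Existence and uniqueness of the optimal marginal-cost toll were shown in [4, Theorem 2]. We need a quantitative version, which bounds the distance to the optimum by the residuals of the fixed-point equations.

**Lemma 3.** There is a unique perturbed socially optimal profile $\bar\xi$. With $\bar w:=w(\bar\xi)$ and $\bar p:=\tau(\bar w)$, it satisfies $\bar\xi=\sigma(s(\bar w)+\bar p)$. There is a constant $C_0$ such that, for every $(\xi,p)$ and $w=w(\xi)$,
$$\|\xi-\bar\xi\|_2+\|p-\bar p\|_2\le C_0\Big(\sum_i\mathrm{TV}\big(\xi_i,\sigma_i(s(w)+p)\big)+\|\tau(w)-p\|_1\Big).$$

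*Proof sketch.* Marginal costs are nondecreasing in the flows, while the logit flow is the gradient of the concave function $V_o$. Combining the two monotonicity inequalities bounds the error in marginal costs. See Appendix A.

Toll residuals will be measured by a Fenchel–Young gap, as in [8].

**Lemma 4.** Let $\phi$ be nondecreasing and $L$-Lipschitz on $[0,1]$, with $L>0$. Extend it continuously to $\mathbb R$ with slope $L$, and define
$$B(w,p):=\max_{u\in\mathbb R}\int_w^u(p-\phi(t))\,dt.$$
Then $B$ is finite and convex in $p$, and
$$B(w,\phi(w))=0,\qquad B(w,p)\ge\frac{(\phi(w)-p)^2}{2L}, \tag{4}$$
$$B(w',p)-B(w,p)=\int_w^{w'}(\phi(t)-p)\,dt\le(\phi(w)-p)(w'-w)+\frac L2(w'-w)^2. \tag{5}$$

*Proof.* The maximum is attained where $\phi(u)=p$, and a maximum of affine functions of $p$ is convex. Taking $u=w+(p-\phi(w))/L$ gives the lower bound. Splitting the integral at $w$ gives (5). ∎

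## IV. DYNAMICS AND CONVERGENCE

### A. Discrete-time Dynamics

Let $K_i>0$ be the gain at node $i$, and let $W[n]:=w(\xi[n])$. The dynamics are
$$\xi_i[n+1]=\xi_i[n]+\eta_i[n+1]K_i\big(\sigma_i(s(W[n])+P[n])-\xi_i[n]\big), \tag{6}$$
$$P_b[n+1]=P_b[n]+\gamma_b\big(\tau_b(W_b[n])-P_b[n]\big). \tag{7}$$
Each learning step $\eta_i[n+1]$ lies in $[0,\bar\mu]$, where $\bar\mu K_i\le1$, and has conditional mean $\mu>0$ given the past $\mathcal F_n$. The setting of [4] is the case of independent steps bounded away from zero and a common toll step $\gamma_b=\gamma$. We measure the error by
$$\mathrm{Err}[n]:=\|\xi[n]-\bar\xi\|_2^2+\|P[n]-\bar p\|_2^2 .$$

**Definition 2.** The *gain ratio* $\kappa$ is the smallest number with the following property. For every route and every branching node $j$ on it, the gains of the branching nodes before $j$ on that route sum to at most $\kappa K_j$.

The ancestors of $j$ visited by any one traveler lie on a common path to $j$. Taking expectations gives, for every profile,
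$$\sum_{i\prec j}x_i(\xi)K_i\le\kappa K_j. \tag{8}$$

### B. Convergence Results

Let $\lambda:=\min\{\min_i\mu K_i,\min_b\gamma_b\}$. Let $\Gamma$ be the ratio of the largest to the smallest of the numbers $\mu$ and $\gamma_b$, $b\in A_O$.

**Theorem 1.** Suppose that Assumption 1 holds and that
$$\kappa N\Lambda\le\tfrac1{10}. \tag{9}$$
Then there is $\mu_0>0$, depending only on $(G,s,g,\beta,K)$, with the following property. If $\bar\mu\le\mu_0$, then for all toll steps $\gamma_b\in(0,1]$ and every initial state, the dynamics (6)–(7) satisfy
$$\mathbb E\,\mathrm{Err}[n]\le C\,\Gamma\,(1-\lambda/3)^n\qquad\text{for all }n\ge0 .$$
The constant $C$ depends only on $(G,s,g,\beta,K)$ and the initial state. Moreover, for each $Q>1$, with probability at least $1-1/Q$,
$$\mathrm{Err}[n]\le Q\,C\,\Gamma\,(1-\lambda/3)^n\qquad\text{simultaneously for all }n\ge0 .$$
In particular, $(\xi[n],P[n])\to(\bar\xi,\bar p)$ almost surely, at a geometric rate.

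*Remark 1 (the gain condition).* Suppose that $K_{j_a}\ge\rho K_{i_a}$ on every arc not entering $d$, with $\rho>1$. Then $\kappa\le1/(\rho-1)$, so $\rho=1+10N\Lambda$ suffices for (9). This factor is linear in $\beta$ and independent of the initial state.

The precise form of [4, Lemma 5] requires the factor $\rho_0=g/C_w$. For affine latencies with largest slope $\bar\theta$, put $t=\beta g\bar\theta$. The constant $C_w$ constructed in the proof of [4, Lemma 7] gives
$$\rho_0\ge(|A|e^{2t})^{\operatorname{depth}(G)}.$$
That requirement implies (9). If $N=1$, then $\kappa=0$. Otherwise the depth is at least two and $|A|\ge2N\ge4$. Taking $L_b=2\bar\theta$ gives $N\Lambda\le|A|^2t$. Since $e^{4t}\ge4et$,
$$\rho_0-1\ge\tfrac{15}{16}|A|^2e^{4t}\ge10|A|^2t\ge10N\Lambda .$$

*Remark 2 (the rate).* On a link used by every route, the toll error is multiplied by exactly $1-\gamma_b$ at each step. With constant latencies and zero tolls, $\mathbb E\xi_i[n]-\bar\xi_i$ is multiplied by exactly $1-\mu K_i$. So the factor $1-\lambda/3$ cannot in general be replaced by anything below $(1-\lambda)^2$.

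We prove Theorem 1 with a single Lyapunov function in discrete time. Take $\bar\mu\le1$, and set
$$k_i:=\mu K_i,\qquad\gamma_0:=\mu/\sqrt{\bar\mu}\in[\mu,\sqrt{\bar\mu}],\qquad\nu_b:=\min\{\gamma_b,\gamma_0\},\qquad\theta_b:=1-\nu_b/\gamma_b .$$
At a state $(\xi,p)$ with $w=w(\xi)$, define
$$c:=s(w)+p,\qquad r:=\tau(w)-p,\qquad\hat c_b:=c_b+\theta_br_b,\qquad\sigma:=\sigma(c),\qquad\hat\sigma:=\sigma(\hat c).$$
If $\gamma_b\le\gamma_0$, then $\hat c_b=c_b$. For a faster toll, $\hat c_b$ anticipates the toll's adjustment. This device makes $\mu_0$ independent of the toll steps.

Let $B_b$ be the function of Lemma 4 for $\phi=\tau_b$ and $L=L_b$, evaluated at $(w_b,p_b)$ unless stated otherwise. Put
$$D_i:=\mathrm{KL}(\xi_i\|\hat\sigma_i),\qquad\omega_i:=x_i(\xi)+4\kappa .$$
The Lyapunov function and its two dissipation terms are
$$U:=\sum_ik_i\omega_iD_i+\sum_b\nu_bB_b,\qquad\mathcal D:=\sum_ik_i^2\omega_iD_i,\qquad\mathcal R:=\sum_b\nu_b\gamma_bB_b .$$
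The term $4\kappa$ keeps a node's weight positive even when almost no traffic reaches it. Finally, define
$$v:=\sum_ik_ix_i\sum_{a\in A_i^+}(\hat\sigma_a-\xi_a)f_a(\xi),\qquad q:=\sum_ik_i\omega_i\sum_{a\in A_i^+}(\xi_a-\hat\sigma_a)f_a(\hat\sigma).$$
The vector $v$ approximates the mean change in the link flows. The vector $q$ is the gradient of the first sum in $U$ with respect to $\hat c$. With one branching node, $q+v=0$. The next lemma bounds this mismatch in general.

**Lemma 5.** At every state, $\|q+v\|_\infty^2\le\frac{25}8\kappa N\,\mathcal D$.

*Proof.* Apply Lemma 2 with $\xi'=\hat\sigma$ to expand $f_a(\hat\sigma)-f_a(\xi)$. This gives
$$q+v=\sum_j\Big(-4\kappa k_j+\sum_{i\prec j}k_ix_i\sum_{a\in A_i^+}(\xi_a-\hat\sigma_a)x_{j|a}\Big)t_j .$$
The innermost sum has absolute value at most one. By (8), the coefficient of $t_j$ is therefore at most $5\kappa k_j$ in absolute value. Also, $\|t_j\|_\infty^2\le D_j/2$ by Pinsker's inequality. Cauchy–Schwarz gives $\|q+v\|_\infty^2\le\frac{25}2\kappa^2N\sum_jk_j^2D_j$. Now use $\kappa\le\omega_j/4$. ∎

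**Lemma 6.** Let $\ell_b:=s_b'(w_b)+\theta_b\tau_b'(w_b)\in[0,L_b]$ and $h_b:=\ell_bv_b+\nu_br_b$. The value $U^+$ after one step of (6)–(7) satisfies
$$\mathbb E[U^+\mid\mathcal F_n]-U\le-\tfrac34\mathcal D-\mathcal R+\langle q+v,h\rangle-\sum_b\ell_bv_b^2+o(1)(\mathcal D+\mathcal R).$$
Here $o(1)\to0$ as $\bar\mu\to0$, uniformly in the state, the toll steps, and the law of the learning steps.

*Proof sketch.* We change the profile, the costs, and the toll gaps in turn. The noise in (6) is proportional to the residual $\sigma-\xi$. Every remainder is therefore a small multiple of $\mathcal D+\mathcal R$, and no additive error appears. See Appendix B.

*Proof of Theorem 1.* Put $\zeta:=\|q+v\|_\infty$. Young's inequality, (4), and $\nu_b\le\gamma_b$ give
$$\begin{aligned}\langle q+v,h\rangle-\sum_b\ell_bv_b^2&\le\sum_b\Big[\ell_b(\zeta|v_b|-v_b^2)+\zeta\nu_b|r_b|\Big]\\&\le\sum_b\Big[\frac{L_b\zeta^2}4+L_b\zeta^2+\frac{\nu_b^2r_b^2}{4L_b}\Big]\le\frac54\Lambda\zeta^2+\frac12\mathcal R .\end{aligned}$$
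By Lemma 5 and (9), $\frac54\Lambda\zeta^2\le\frac{25}{64}\mathcal D$. Since $\frac34-\frac{25}{64}>\frac13$, Lemma 6 provides $\mu_0\le1$ such that, for $\bar\mu\le\mu_0$,
$$\mathbb E[U^+\mid\mathcal F_n]\le U-\tfrac13(\mathcal D+\mathcal R)\le(1-\lambda/3)\,U. \tag{10}$$

It remains to compare $U$ with the error. If $\kappa>0$, then $\omega_i\ge4\kappa$. If $\kappa=0$, there is a single branching node, and its weight is one. By (3),
$$\mathrm{TV}(\xi_i,\sigma_i)\le\sqrt{D_i/2}+\|r\|_1/4.$$
Lemma 3, (4), and $\gamma_0\ge\mu$ now give
$$\mathrm{Err}[n]\le\frac{C_1\,U[n]}{\min\{\mu,\min_b\gamma_b\}},$$
where $C_1$ depends only on $(G,s,K)$. The initial $\hat c$ lies in a bounded set independent of the steps. Hence $U[0]\le C_2\max\{\mu,\max_b\gamma_b\}$, where $C_2$ also depends on the initial state.

Iterating (10) proves the mean square bound. The simultaneous bound follows from the maximal inequality for the nonnegative supermartingale $(1-\lambda/3)^{-n}U[n]$. ∎

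## V. ARBITRARY GAINS

### A. Oscillation under Equal Gains

The statement of [4, Theorem 3] does not repeat the gain condition used in its proof. We now show that such a condition cannot be omitted.

**Theorem 2.** There exist an acyclic network with $g=1$ and affine latencies with positive coefficients, numbers $\beta,\varepsilon>0$, and a nonempty relatively open set of initial states with the following property. Let $K_i\equiv1$, $0<\mu\le\varepsilon$, and $\gamma_b\equiv\gamma\in(0,\varepsilon\mu]$. Along every realization of (6)–(7) with $|\eta_i[n]/\mu-1|\le\varepsilon$, the selection probability of a fixed arc leaving the origin is at most $0.01$ infinitely often and at least $0.99$ infinitely often. Its socially optimal value is $1/2$.

For $\eta_i[n]\equiv\mu$, this gives $\limsup_n\mathrm{Err}[n]\ge0.48$, however small $\mu$ and $\gamma/\mu$ are.

The network consists of two lanes $o\to X_1\to\dots\to X_{M+1}$ and $o\to X_1'\to\dots\to X'_{M+1}$. They end in the *bridges* $X_{M+1}\to d$ and $X'_{M+1}\to d$. For $1\le j\le M$, there are *ramps* $X_j\to X'_{M+1}$ and $X_j'\to X_{M+1}$. Put $\delta:=10^{-3}/(M+1)$ and $\beta:=1/\varepsilon$. The latencies are as follows.

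| Arc | Latency |
|---|---|
| lane arc | $1+\varepsilon w$ |
| $j$-th ramp of either lane | $M+1-j+j\delta+\varepsilon w$ |
| bridge | $1+w$ |

Let $x$ be the probability of choosing $X_1$. Let $y_j$ and $y_j'$ be the probabilities of staying in lane at $X_j$ and $X_j'$, and put $F:=\prod_jy_j$ and $F':=\prod_jy_j'$. Let $\pi$ be the toll on the first bridge minus the toll on the second. The flow $w$ on the first bridge and the difference $u$ of the bridge costs are
$$w=xF+(1-x)(1-F'),\qquad u=2w-1+\pi. \tag{11}$$
When $F$ and $F'$ are small, most travelers who choose one lane end up on the other lane's bridge. Learning at the origin then moves traffic toward the more expensive bridge.

A *limit trajectory* is a Lipschitz path $(x,y,y')$ in $[0,1]^{2M+1}$, defined on $[0,\ln M+6]$, with $\pi$ constant and $u$ given by (11). We require that, almost everywhere, each coordinate $z$ satisfies $-z\le\dot z\le1-z$, and that
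$$\begin{array}{lll}\dot x=1-x\ \text{ if }u<0,&\quad&\dot x=-x\ \text{ if }u>0,\\ \dot y_j=1-y_j\ \text{ if }u<\delta,&&\dot y_j=-y_j\ \text{ if }u>M\delta,\\ \dot y_j'=1-y_j'\ \text{ if }u>-\delta,&&\dot y'_j=-y'_j\ \text{ if }u<-M\delta.\end{array} \tag{12}$$
Define
$$\mathcal S:=\{x\le0.01,\ \ y_j\le\tfrac14\text{ for all }j,\ \ 0.05\le F'\le0.1\}.$$
Let $\mathcal S'$ be its image under the symmetry $(x,y,y',\pi)\mapsto(1-x,y',y,-\pi)$.

**Lemma 7.** Let $M$ be sufficiently large. Every limit trajectory that starts in $\mathcal S$ with $|\pi|\le0.55$ satisfies the inequalities defining $\mathcal S'$ strictly at some time $T\in[\ln M-2,\ln M+5]$. Moreover, $u<0$ on $[4,T]$.

Appendix C proves this lemma and transfers it to the discrete dynamics. It then shows that the tolls remain in the required range forever, which gives Theorem 2.

### B. A Compensated Toll Rule

The authority does not choose the travelers' gains, so it is useful to have a rule that works for all of them. Consider
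$$c_b[n+1]=(1-\gamma)c_b[n]+\gamma\,m_b(W_b[n]),\qquad P_b[n]=c_b[n]-s_b(W_b[n]). \tag{13}$$
The authority smooths the total cost of each link and charges the difference between that cost and the realized latency. Smoothing of costs is familiar as a model of traveler memory [14]; here the toll enforces it. Like (7), the rule uses only the link's own flow and latency function. Unlike (7), it uses the current period's latency and may produce negative tolls during the transient.

**Theorem 3.** Suppose that Assumption 1 holds, and let the gains $K_i>0$ be arbitrary. Suppose that $\eta_i[n]K_i\in[\underline\alpha,1]$ for all $i$ and $n$, and that
$$0<\gamma\le\frac{\underline\alpha}{1+2N\Lambda}.$$
Then, from every initial state, the dynamics (6) and (13) satisfy $\mathrm{Err}[n]\le C(1-\gamma/2)^n$, with $C$ independent of $n$ and of the realization.

*Proof sketch.* Costs now move slowly, so every node tracks its logit response. We combine the tracking error with the dual objective of [2], written for marginal costs. See Appendix C.

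## VI. CONCLUSION AND FUTURE WORK

Under the gain condition (9) and with small learning steps, the tolling scheme of [4] converges exactly and geometrically. It needs neither affine latencies nor slow tolls. Without a gain condition it can oscillate forever, and the compensated rule (13) with a small enough step restores convergence.

Three questions remain open. (1) We do not know the smallest growth factor of the gains that guarantees convergence: the factor $1$ fails in general, and $1+10N\Lambda$ suffices. (2) Our threshold $\mu_0$ is not explicit, and its best value is unknown. (3) It would be useful to have a local rule for arbitrary gains whose tolls are nonnegative and announced in advance.

## APPENDIX

### A. Proofs for Sections II and III

*1) Proof of Lemma 1.* For a path $R$ ending at $d$, let $\mathbf 1_R\in\{0,1\}^{A_O}$ indicate the links it uses. Unrolling (1) gives
$$e^{-z_a}=\sum_Re^{-\langle c,\mathbf 1_R\rangle},$$
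where the sum is over paths starting with $a$. The same formula holds for $e^{-V_i}$, with paths starting at $i$. Under $\sigma(c)$, paths have probabilities proportional to these summands. Hence
$$\nabla z_a=f_a(\sigma),\qquad\nabla V_i=\sum_{a\in A_i^+}\sigma_af_a(\sigma).$$
Each Hessian is minus the corresponding covariance matrix of $\mathbf 1_R$. The variable $\langle h,\mathbf 1_R\rangle$ lies in an interval of length $\|h\|_1$, so its variance is at most $\|h\|_1^2/4$. This proves the claims about $V_o$.

Inequality (2) follows from Taylor's theorem applied to
$$\mathrm{KL}(\xi_i\|\sigma_i(c))=\sum_{a\in A_i^+}\xi_a\big(\ln\xi_a+z_a(c)\big)-V_i(c),$$
in which each $z_a$ is concave. Taking $\xi=\sigma(c)$ and using Pinsker's inequality gives (3). ∎

*2) Proof of Lemma 2.* Let $\varphi_i(\xi):=\sum_{a\in A_i^+}\xi_af_a(\xi)$ and $\varphi_d:=0$. Then $w=\varphi_o$ and $f_a=\mathbf 1_{[a]}+\varphi_{j_a}$. It follows that
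$$\varphi_i(\xi')-\varphi_i(\xi)=t_i+\sum_{a\in A_i^+}\xi_a\big(\varphi_{j_a}(\xi')-\varphi_{j_a}(\xi)\big).$$
Unrolling this recursion gives both identities.

For the last claim, repeat the argument with the scalar $\mathbf 1\{j_a=j\}$ in place of $\mathbf 1_{[a]}$. Then $f_a$ becomes $x_{j|a}\in[0,1]$, which vanishes unless $i_a\prec j$. ∎

*3) Proof of Lemma 3.* By Brouwer's theorem, the map $\xi\mapsto\sigma(m(w(\xi)))$ has a fixed point $\bar\xi$. Put $\bar c:=m(\bar w)$. By (1),
$$\ln\bar\xi_a=V_{i_a}(\bar c)-V_{j_a}(\bar c)-\bar c_{[a]}.$$
Multiply by $x_{i_a}(\xi)\xi_a$ and sum over all arcs. Flow conservation gives
$$\langle\bar c,w(\xi)\rangle+\sum_ix_i\sum_{a\in A_i^+}\xi_a\ln\xi_a=V_o(\bar c)+\sum_ix_i\,\mathrm{KL}(\xi_i\|\bar\xi_i).$$
The function $w\mapsto ws_b(w)$ is convex with derivative $m_b$. Therefore
$$\mathcal L(\xi)-\mathcal L(\bar\xi)\ge\sum_ix_i(\xi)\,\mathrm{KL}(\xi_i\|\bar\xi_i).$$
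Since $\bar\xi>0$, induction from the origin shows that the right side vanishes only at $\xi=\bar\xi$. So $\bar\xi$ is the unique minimizer.

Let $\varrho$ be the residual in parentheses in the lemma. Put $c':=m(w)$ and $w':=w(\sigma(c'))$. By (3), $\mathrm{TV}(\xi_i,\sigma_i(c'))\le\varrho$ for each $i$, so Lemma 2 gives $\|w-w'\|_\infty\le N\varrho$. Concavity of $V_o$ gives $\langle c'-\bar c,w'-\bar w\rangle\le0$. Since $0\le m_b'\le L_b$,
$$\frac{\|c'-\bar c\|_1^2}\Lambda\le\sum_b\frac{(c_b'-\bar c_b)^2}{L_b}\le\langle c'-\bar c,w-\bar w\rangle\le\langle c'-\bar c,w-w'\rangle\le N\varrho\,\|c'-\bar c\|_1 .$$
Thus $\|c'-\bar c\|_1\le N\Lambda\varrho$, and (3) gives $\mathrm{TV}(\xi_i,\bar\xi_i)\le(1+N\Lambda/4)\varrho$. Finally, $\|p-\bar p\|_1\le\varrho+\Lambda\|w-\bar w\|_\infty$, and Lemma 2 bounds the last norm by a constant times $\varrho$. ∎

### B. Proofs for Section IV

*Proof of Lemma 6.* All expectations are conditional on $\mathcal F_n$. A superscript $+$ marks the next state, and $\Delta$ denotes an increment. Put $\alpha_i:=\eta_i[n+1]K_i$ and $\mathcal E:=\mathcal D+\mathcal R$. Constants in $O(\cdot)$ depend only on $(G,s,K)$.

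*Step 1: preliminary estimates.* By (4), $\nu_b\gamma_br_b^2\le2L_b\mathcal R$. We have $\nu_b^2\le\nu_b\gamma_b\le\sqrt{\bar\mu}$. When $\theta_b>0$, we also have $\nu_b\gamma_b\ge\gamma_0^2=\mu^2/\bar\mu$. Hence
$$\nu_b|r_b|=O(\sqrt{\mathcal E}),\qquad\nu_b\gamma_b|r_b|=o(1)\sqrt{\mathcal E},\qquad\mu\|\hat c-c\|_1=o(1)\sqrt{\mathcal E}. \tag{14}$$
By (3), the last estimate implies
$$\mu^2\,\mathrm{KL}(\sigma_i\|\hat\sigma_i)=o(1)\mathcal E,\qquad\mu\,\mathrm{TV}(\sigma_i,\hat\sigma_i)=o(1)\sqrt{\mathcal E}. \tag{15}$$
Pinsker's inequality and $\omega_i\le1+4\kappa$ give $\mu\,\omega_i\mathrm{TV}(\xi_i,\hat\sigma_i)=O(\sqrt{\mathcal E})$. In particular, $q$ and $v$ are $O(\sqrt{\mathcal E})$. By (15), also $\mu\,\omega_i\mathrm{TV}(\xi_i,\sigma_i)=O(\sqrt{\mathcal E})$.

Define $Z:=\sum_i\alpha_i\omega_i\mathrm{TV}(\xi_i,\sigma_i)$, which is surely $O(\bar\mu)$. By Lemma 2, $|\Delta x_i|\le Z$ and $\|\Delta w\|_\infty\le Z$. Since $\mathbb E\alpha_i=k_i$ and $\mathbb E\alpha_i^2\le\bar\mu\mu K_i^2$,
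$$\mathbb EZ=O(\sqrt{\mathcal E}),\qquad\mu\,\mathbb EZ^2\le\gamma_0\,\mathbb EZ^2=O(\gamma_0\bar\mu/\mu)\,\mathcal E=o(1)\mathcal E. \tag{16}$$

*Step 2: increments of flows and costs.* Lemma 2 gives $f_a(\xi^+)-f_a(\xi)=O(\bar\mu)$, and therefore
$$\Delta w=\sum_i\alpha_ix_i\sum_{a\in A_i^+}(\sigma_a-\xi_a)f_a(\xi)+O(\bar\mu Z).$$
Next, $\hat c_b=s_b(w_b)+\theta_b\tau_b(w_b)+(1-\theta_b)p_b$ and $(1-\theta_b)\Delta p_b=\nu_br_b$. Uniform continuity of $s_b'$ and $\tau_b'$ gives
$$\Delta\hat c_b=\ell_b\Delta w_b+\nu_br_b+o(1)Z.$$
Using (14)–(16), we obtain
$$\mathbb E\Delta w=v+o(1)\sqrt{\mathcal E},\qquad\mathbb E\Delta\hat c=h+o(1)\sqrt{\mathcal E},\qquad\mu\,\mathbb E\|\Delta\hat c\|_1^2=o(1)\mathcal E. \tag{17}$$

*Step 3: changing the profile.* Write
$$J(\xi,c'):=\sum_ik_i(x_i(\xi)+4\kappa)\,\mathrm{KL}(\xi_i\|\sigma_i(c')),$$
so that $U=J(\xi,\hat c)+\sum_b\nu_bB_b$. Convexity of relative entropy and Lemma 2 give
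$$\mathrm{KL}(\xi_i^+\|\hat\sigma_i)\le(1-\alpha_i)D_i+\alpha_i\mathrm{KL}(\sigma_i\|\hat\sigma_i),\qquad\omega_i^+(1-\alpha_i)\le\omega_i(1-\alpha_i)+\sum_{j\prec i}\alpha_jx_j .$$
By (8), the last sum has expectation at most $\kappa k_i\le\omega_ik_i/4$. Together with (15) and $\omega_i^+\le1+4\kappa$, this yields
$$\mathbb EJ(\xi^+,\hat c)-J(\xi,\hat c)\le-\tfrac34\mathcal D+o(1)\mathcal E. \tag{18}$$

*Step 4: changing the costs.* By (2),
$$J(\xi^+,\hat c^+)-J(\xi^+,\hat c)\le\langle\tilde q,\Delta\hat c\rangle+O(\mu)\|\Delta\hat c\|_1^2,$$
where
$$\tilde q:=\sum_ik_i\omega_i^+\sum_{a\in A_i^+}(\xi_a^+-\hat\sigma_a)f_a(\hat\sigma).$$
We have
$$\|\tilde q-q\|_\infty\le\sum_ik_i\big(|\Delta x_i|+\omega_i\alpha_i\mathrm{TV}(\xi_i,\sigma_i)\big)=O(\mu Z).$$
Since $Z\|\Delta\hat c\|_1\le Z^2+\|\Delta\hat c\|_1^2$, estimates (16) and (17) give
$$\mathbb E\big[J(\xi^+,\hat c^+)-J(\xi^+,\hat c)\big]\le\langle q,h\rangle+o(1)\mathcal E. \tag{19}$$

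*Step 5: changing the toll gaps.* Convexity in $p$ and (4) give $B_b(w_b,p_b^+)\le(1-\gamma_b)B_b$. Also, $\tau_b(w_b)-p_b^+=(1-\gamma_b)r_b$. By (5),
$$\Delta B_b\le-\gamma_bB_b+(1-\gamma_b)r_b\Delta w_b+\tfrac12L_bZ^2 .$$
Multiply by $\nu_b\le\gamma_0$, sum over links, and take expectations. By (14), (16), and (17),
$$\mathbb E\sum_b\nu_b\Delta B_b\le-\mathcal R+\sum_b\nu_br_bv_b+o(1)\mathcal E. \tag{20}$$
Finally, $\sum_b\nu_br_bv_b=\langle v,h\rangle-\sum_b\ell_bv_b^2$. Adding (18), (19), and (20) proves the lemma. ∎

### C. Proofs for Section V

*1) Proof of Lemma 7.* From $\dot y_j\le1-y_j$ and $y_j(0)\le\frac14$, we get $y_j(t)\le1-\frac34e^{-t}$. Hence
$$F(t)\le\exp\big(-\tfrac34Me^{-t}\big),\qquad|\dot F(t)|\le M\exp\big(-\tfrac34(M-1)e^{-t}\big). \tag{21}$$
Take $M$ so large that both bounds are at most $0.01$ on $[0,10]$, and $\ln M\ge100$. The coordinates $y_j'$ remain positive. Whenever $u>-\delta$,
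$$\dot F'=F'\sum_j(1/y_j'-1)\ge F'\ln(1/F')\ge F'(1-F'). \tag{22}$$

*The bridge costs approach each other.* Initially $w\ge0.99\cdot0.9$, so $u>0.2$. As long as $u>M\delta$, the coordinate $x$ does not increase, and (22) gives
$$1-F'\le\ln(1/F')\le e^{-t}\ln20.$$
If this lasted until $t=3$, we would have $w\le F+1-F'<0.16$, and hence $u<0$. So $u$ first equals $M\delta$ at a time $t_1<3$, and $x(t_1)\le0.01$.

*The bridge costs cross.* Suppose that $t\le10$ and $-\delta<u\le0.01$. By (11), $w\in[0.22,0.78]$, so $(1-x)(1-F')\in[0.21,0.78]$. Differentiating (11) gives
$$\dot w\le0.02-\dot x(1-F')-(1-x)\dot F' .$$
We draw two conclusions in this range.

- If $x\le0.02$, then $1-F'\in[0.21,0.8]$, so $\dot F'\ge0.16$ by (22). Since $-\dot x\le x$, we get $\dot w\le0.04-0.98\cdot0.16<-0.1$.
- If $u<0$, then $\dot x=1-x$ and $\dot F'\ge0$. So $\dot w\le0.02-0.21<0$.

On $[t_1,t_1+0.01]$ we have $x\le0.02$. Since $\dot u=2\dot w$ and $(M+1)\delta=10^{-3}$, the first conclusion shows that $u$ reaches $-\delta/2$ at a time $t_2\le t_1+0.005<4$. By the second, $u\le-\delta/2$ on $[t_2,10]$. Therefore $1-x(10)\le e^{-6}<0.01$.

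*The first lane recovers.* Whenever $F\le0.1$ and $x\ge0.99$, we have $w\le F+1-x\le0.11$, so $u\le-0.23$. Then $x$ does not decrease, and $\dot y_j'=-y_j'$. These conditions hold at $t=10$, so they persist up to the first time $T>10$ at which $F=0.075$.

From time $4$ until then, $u<0$. Hence $1-y_j(t)\le e^{4-t}$ and $F(t)\ge1-Me^{4-t}$. This shows that $T$ exists and that $T\le\ln M+5$. By (21), $T\ge\ln M-2$. At time $T$ we have $x>0.99$, $y_j'\le e^{10-T}<\frac14$, and $F=0.075$, as required. ∎

*2) Proof of Theorem 2.* Fix $M$ as above. Start the tolls on all arcs other than the bridges in $[0,\varepsilon]$; by (7), they stay there. The difference of the bridge tolls satisfies
$$\pi^+=\pi+\gamma(2w-1-\pi). \tag{23}$$
Thus $|\pi|\le1$ is preserved. In $(\ln M+7)/\mu$ steps, $\pi$ changes by at most $2\varepsilon(\ln M+7)$. Take $\varepsilon$ small enough that this is at most $0.01$.

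*Claim.* For all sufficiently small $\varepsilon$, the following holds. Every trajectory allowed by the theorem that starts in $\mathcal S$ with $|\pi|\le0.55$ lies in $\mathcal S'$ at some step $n\le(\ln M+5)/\mu$. If $\pi[0]\ge0.45$, this step can be chosen so that
$$\pi[n]-\pi[0]\le-0.7(\gamma/\mu)\ln M.$$

Suppose that the claim fails along a sequence $\varepsilon\to0$. Interpolate the offending trajectories linearly in the time $t=\mu n$. They are uniformly Lipschitz, so a subsequence of $(x,y,y',\pi)$ converges uniformly on $[0,\ln M+6]$. In the limit, $\pi$ is constant, and (6) gives $-z\le\dot z\le1-z$ for each coordinate $z$ of $(x,y,y')$.

To verify (12), compare the limiting path costs. Up to a common constant, the paths from $X_j$ cost $u$ (staying in lane) and $l\delta$ (taking ramp $l$, for $j\le l\le M$). Staying is uniquely best if $u<\delta$, and ramp $j$ is uniquely best if $u>M\delta$. The second lane is symmetric.

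At the origin, the best paths through $X_1$ and $X_1'$ cost $\min\{u,\delta\}$ and $\min\{0,u+\delta\}$, again up to a common constant. The first is smaller if $u<0$, and the second is smaller if $u>0$.

The number of paths is fixed and $\beta\to\infty$. On compact time intervals where one of these strict inequalities holds, the corresponding logit probabilities therefore tend uniformly to $0$ or $1$. So the limit is a limit trajectory.

Let $T$ be given by Lemma 7. Far enough along the subsequence, the state at step $n=\lfloor T/\mu\rfloor$ lies in $\mathcal S'$. If the limit has $\pi\ge0.45$, then $2w-1-\pi=u-2\pi\le-0.9$ on $[4,T]$. By (23),
$$\frac\mu\gamma(\pi[n]-\pi[0])\to\int_0^T(2w-1-\pi)\,dt\le4-0.9(\ln M-6)\le-0.8\ln M .$$
This contradicts the choice of the trajectories and proves the claim.

By symmetry, a trajectory in $\mathcal S'$ with $|\pi|\le0.55$ returns to $\mathcal S$ within $(\ln M+5)/\mu$ steps. If this passage starts with $\pi\ge0.45$, then $\pi\ge0.44$ throughout. By (23), it increases $\pi$ by at most
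$$0.56(\gamma/\mu)(\ln M+5)\le0.6(\gamma/\mu)\ln M.$$

Now start in $\mathcal S$ with $|\pi|\le\frac12$. A round trip $\mathcal S\to\mathcal S'\to\mathcal S$ takes place and changes $\pi$ by at most $0.02$. If initially $\pi\ge0.48$, the two estimates above show that the net change is negative. By symmetry, it is positive if initially $\pi\le-0.48$. In every case $|\pi|\le\frac12$ on return, so the round trips repeat forever.

The initial states just described have nonempty relative interior. By symmetry and the uniqueness in Lemma 3, the optimal value of $x$ is $\frac12$. ∎

*3) Proof of Theorem 3.* Let $\tilde B_b$ be the function of Lemma 4 for $\phi=m_b$ and $L=L_b$. Define
$$\Phi(c):=\sum_b\tilde B_b(0,c_b)-V_o(c).$$
At the current state, put
$$\tilde w:=w(\sigma(c)),\qquad S:=\sum_i\mathrm{TV}(\xi_i,\sigma_i(c)),\qquad r:=m(w)-c=\tau(w)-p,$$
and let $\psi(c'):=\sum_b\tilde B_b(\tilde w_b,c'_b)\ge0$. By (5), for every $c'$,
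$$\Phi(c')-\Phi(c)=\psi(c')-\psi(c)+\big[V_o(c)+\langle\tilde w,c'-c\rangle-V_o(c')\big]. \tag{24}$$
By Lemma 1, the bracket lies in $[0,\|c'-c\|_1^2/8]$. In particular, $\Phi(c)-\inf\Phi\le\psi(c)$.

Lemma 2 gives $\|w-\tilde w\|_\infty\le S$. By Lemma 4 and Cauchy–Schwarz,
$$\psi(m(w))\le\tfrac12\Lambda S^2,\qquad\|m(\tilde w)-c\|_1^2\le2\Lambda\psi(c).$$
Since $\|m(w)-m(\tilde w)\|_1\le\Lambda S$, it follows that
$$\|r\|_1^2\le4\Lambda\psi(c)+2\Lambda^2S^2. \tag{25}$$

Apply (24) with $c'=c^+=c+\gamma r$. Convexity of $\psi$ gives
$$\Delta\Phi\le-\gamma\psi(c)+\tfrac12\gamma\Lambda S^2+\tfrac18\gamma^2\|r\|_1^2 .$$
By (6) and (3), $S^+\le(1-\underline\alpha)S+N\gamma\|r\|_1/4$. Convexity of the square then gives
$$(S^+)^2\le(1-\underline\alpha)S^2+\frac{N^2\gamma^2}{16\underline\alpha}\|r\|_1^2 .$$

Set $\tilde U:=\Phi(c)-\inf\Phi+(2\gamma\Lambda/\underline\alpha)S^2$ and $t:=\gamma N\Lambda/\underline\alpha$. The step-size assumption gives $\gamma\Lambda\le t\le\frac12$ and $\gamma\le\underline\alpha$. Using (25),
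$$\Delta\tilde U\le-\gamma\psi(c)-\tfrac32\gamma\Lambda S^2+\gamma(t+t^2)\frac{\|r\|_1^2}{8\Lambda}\le-\frac\gamma2\psi(c)-\gamma\Lambda S^2\le-\frac\gamma2\tilde U .$$
Thus $\tilde U[n]\le(1-\gamma/2)^n\tilde U[0]$. Since $\tilde U^+\ge0$, the same chain shows that $\frac\gamma2\psi(c)+\gamma\Lambda S^2\le\tilde U$. By (25), $S^2+\|r\|_1^2$ is at most a constant times $(1-\gamma/2)^n$ at step $n$. Lemma 3 completes the proof. ∎
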